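# Regression-based inference in network experiments: conservative standard errors under a sharp bandwidth condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network experiments can be analyzed by weighted least squares with network-robust standard errors. Gao and Ding (2023) showed that these standard errors become conservative once the negative eigenvalues of the kernel matrix are removed. Their theory requires the average neighborhood within the bandwidth to contain $o(\sqrt n)$ units. It also requires conditions on the removed part of the kernel, and they left open when those conditions hold. We prove conservativeness with no condition on the removed part, and for every positive semi-definite matrix that dominates the kernel. On sparse networks the neighborhoods may contain $o(n)$ units, and this order cannot be improved in general. The results extend to additive and fully interacted covariate adjustment. We also prove that the conditions on the removed part fail on almost every regular graph of fixed degree at least three, at the recommended bandwidth.

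## 1 Introduction

When units are linked in a network, treating one unit can change the outcomes of others. Randomized experiments measure these spillovers, and exposure mappings define the effects of interest (Aronow and Samii, 2017). Leung (2022) allowed the exposure mapping to be misspecified. He assumed approximate neighborhood interference (ANI), under which the influence of treatments decays with network distance. His standard errors use the network heteroskedasticity and autocorrelation consistent (HAC) estimator of Kojevnikov, Marmer and Song (2021). Its kernel matrix $K_n$ indicates the pairs of units within a bandwidth $b_n$ of each other.

The matrix $K_n$ is typically indefinite, so heterogeneous effects can bias the HAC estimator downward. Gao and Ding (2023) analyzed the weighted-least-squares (WLS) fit that produces the Hájek estimator, and replaced $K_n$ by its positive part $K_n^+=K_n+K_n^-$. Their Theorem 3.3 shows that the resulting covariance estimator is asymptotically conservative. Eigenvalue truncation has since been studied in other settings by Yap (2026), Klosin and Roth (2026), and Wang, Wang and Zhou (2026).

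That theorem has two restrictions. The first, inherited from Leung (2022) and also imposed by Lu, Wang and Zhang (2024), is that the average $b_n$-neighborhood has size $o(\sqrt n)$. The second is a set of bounds on the absolute row sums of $K_n^-$. Gao and Ding (2023, Remark 3.3) ask which networks and bandwidths satisfy these bounds.

We obtain three results.

First, the bounds on $K_n^-$ are unnecessary. Under the usual summability condition on interference, it is enough that the bandwidth covers the range of dependence and that a weighted fraction of pairs within the bandwidth tends to zero. These conditions also give asymptotic normality. The conclusion holds for every nonrandom positive semi-definite matrix that dominates $K_n$.

Second, on sparse networks the condition on pairs says exactly that the average $b_n$-neighborhood has size $o(n)$. No positive limiting fraction can be allowed in general.

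Third, the bounds on $K_n^-$ fail by a polynomial factor on random regular graphs, including at the bandwidth recommended by Leung (2022) and Gao and Ding (2023). The earlier theorem therefore does not apply to these networks.

The main tool is a one-sided inequality for quadratic forms, Lemma A.1. It bounds the adjusted estimator from below without requiring it to concentrate.

**Organization of the paper.** Section 2 gives the framework and compares our assumptions with the earlier ones. Section 3 states the results for the Hájek estimator, and Section 4 adds covariates. Section 5 discusses limitations. All proofs are in the appendix.

**Notation.** We write $\iota$ for a vector of ones, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. For a real number or symmetric matrix $S$, let $S=S^+-S^-$ be its spectral decomposition into positive and negative parts. The relation $S\succeq S'$ means that $S-S'$ is positive semi-definite. The statement $\hat S\succeq S-O_{\mathbb P}(a_n)I$ means $\|(S-\hat S)^+\|=O_{\mathbb P}(a_n)$. Positive constants $c,C$ do not depend on $n$ and may change between lines.

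## 2 Framework, estimators and assumptions

### 2.1 Setup

There are $n$ units on a fixed undirected network with adjacency matrix $A$ and path distance $\ell(i,j)$. Define
$$
\mathcal N(i,s)=\{j:\ell(i,j)\le s\},\qquad M_n(s,k)=n^{-1}\sum_{i=1}^n|\mathcal N(i,s)|^k .
$$
The potential outcomes $Y_i(d)$, $d\in\{0,1\}^n$, are fixed. Only the treatment vector $D$ is random, and we observe $Y_i=Y_i(D)$.

The exposure $T_i$ is a known function of $D$ with values in a fixed finite set $\mathcal T$. Let
$$
\pi_i(t)=\mathbb P(T_i=t),\qquad \mu_i(t)=\mathbb E(Y_i\mid T_i=t),\qquad \mu(t)=n^{-1}\sum_{i=1}^n\mu_i(t).
$$
The estimand is $\tau=G\mu$, where $\mu=(\mu(t):t\in\mathcal T)$ and $G$ is a fixed matrix with $g$ rows.

### 2.2 Point and covariance estimators

Let $z_i=(1(T_i=t):t\in\mathcal T)$ and $w_i=1/\pi_i(T_i)$. The Hájek estimator $\hat\beta$ is the coefficient in the WLS fit of $Y_i$ on $z_i$ with weights $w_i$. Set $\hat\tau=G\hat\beta$.

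Let $Z$ be the design matrix, and let $W$ and $e$ be the diagonal matrices of weights and residuals. For a symmetric $n\times n$ matrix $B$, define
$$
\hat V(B)=(Z^\top WZ)^{-1}(Z^\top We\,B\,eWZ)(Z^\top WZ)^{-1}. \tag{1}
$$
For an integer bandwidth $b_n\ge0$, the uniform kernel has entries $K_{n,ij}=1(\ell(i,j)\le b_n)$. The usual HAC estimator is $\hat V(K_n)$, and the estimator of Gao and Ding (2023) is $\hat V(K_n^+)$.

Let $U$ be the matrix whose $i$th row is the transpose of
$$
U_i=w_iz_i\{Y_i-\mu(T_i)\}. \tag{2}
$$
Write $M=\mathbb EU$ and $\Delta=U-M$, so that $M_{it}=\mu_i(t)-\mu(t)$. The target covariance and its oracle HAC estimator are
$$
\Sigma=\operatorname{Var}\Big(n^{-1/2}\sum_{i=1}^nU_i\Big),\qquad \Sigma_*=n^{-1}\Delta^\top K_n\Delta .
$$

### 2.3 Main assumptions

**Assumption 1 (Design and exposure mapping).** The treatments $D_1,\dots,D_n$ are independent. For a fixed integer $K_0$, each $T_i$ depends only on the treatments in $\mathcal N(i,K_0)$.

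**Assumption 2 (Overlap and bounded outcomes).** We have $\pi_i(t)\ge c$ and $|Y_i(d)|\le C$ for all $n,i,t,d$.

Let $D^{(i,s)}$ be obtained from $D$ by independently redrawing the treatments outside $\mathcal N(i,s)$. Define
$$
\theta_{n,s}=\max_i\mathbb E|Y_i(D)-Y_i(D^{(i,s)})|,\qquad
\tilde\theta_{n,s}=\begin{cases}1,& s\le 2K_0,\\ \min\{1,\ \min_{0\le u<s/2}\theta_{n,u}\},& s>2K_0,\end{cases} \tag{3}
$$
where $u$ ranges over integers. Put $\Theta_{ij}=\tilde\theta_{n,\ell(i,j)}$.

**Assumption 3 (Summable ANI).** We have $\sup_n\theta_{n,s}\to0$ as $s\to\infty$, and $\sum_{i,j}\Theta_{ij}^{1-\epsilon}=O(n)$ for some $\epsilon\in(0,1)$.

Since $\theta_{n,s}$ is constant for $s\ge n$, the first part forces it to vanish there. In particular, $\Theta_{ij}=0$ for disconnected pairs. Assumptions 1–3 correspond to Assumptions 1–4 and 6(a) of Gao and Ding (2023), with the independent assignment of Leung (2022).

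**Remark 2.1.** Those papers use $\theta_{n,\lfloor s/2\rfloor}$ in place of the minimum in (3). Balls of radius $s/2$ around two units at even distance $s$ intersect, so independence requires a radius strictly below $s/2$. We read the earlier conditions with this convention throughout. On networks of bounded degree, their summability condition as printed implies ours.

The quantity $r_i=\sum_j\Theta_{ij}\ge1$ measures the total dependence involving unit $i$. Define the weighted density of the kernel by
$$
\delta_n=n^{-2}\,r^\top K_nr=n^{-2}\sum_{i,j}r_ir_j\,1(\ell(i,j)\le b_n).
$$

**Assumption 4 (Bandwidth).** $\tilde\theta_{n,b_n+1}\to0$ and $\delta_n\to0$.

Under Assumption 3, the first part holds whenever $b_n\to\infty$. It also holds with $b_n=2K_0$ when the exposure mapping is correctly specified.

To compare with earlier work, consider the requirements
$$
\sum_i k_i=o(n^{3/2}),\qquad \sum_ik_i^2=o(n^2),\qquad \sum_{i,j}k_ik_j\Theta_{ij}=o(n^2). \tag{4}
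$$
We call them Condition L when $k_i=|\mathcal N(i,b_n)|$, and Condition N when $k_i=\sum_j|K^-_{n,ij}|$. These are Assumptions 6(b)–(d) and 7(b)–(d) of Gao and Ding (2023). Their proof of conservativeness uses both, and their central limit theorem needs a further assumption.

**Proposition 2.1.** Suppose Assumption 3 holds.

(a) If $b_n\to\infty$, the last requirement of Condition L alone implies Assumption 4.

(b) If $\sup_nM_n(s,2)<\infty$ for each fixed $s$, then $\delta_n\to0$ if and only if $M_n(b_n,1)=o(n)$.

We call the networks in (b) sparse. They include all networks of bounded degree. On them, Assumption 4 allows every diverging bandwidth for which two randomly chosen units are within distance $b_n$ with vanishing probability.

## 3 Hájek estimator in network experiments

### 3.1 Conservative covariance estimation

Let $a_n=\max\{\delta_n^{1/2},\tilde\theta_{n,b_n+1}\}^{\epsilon/2}$, which tends to zero under Assumption 4. The following theorem is our main result.

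**Theorem 3.1.** Suppose Assumptions 1–4 hold. Let $B_n$ be any nonrandom symmetric matrices with $B_n\succeq0$ and $B_n\succeq K_n$, such as $B_n=K_n^+$. Then:

(a) $\Sigma_*=\Sigma+O_{\mathbb P}(a_n)$.

(b) $n\hat V(B_n)\succeq\Sigma-O_{\mathbb P}(a_n)I$.

(c) If $\liminf_n\lambda_{\min}(G\Sigma G^\top)>0$, then $(G\Sigma G^\top)^{-1/2}\sqrt n(\hat\tau-\tau)$ converges in distribution to $N(0,I)$, and for each $\alpha\in(0,1)$,
$$
\liminf_{n\to\infty}\ \mathbb P\Big[(\hat\tau-\tau)^\top\{G\hat V(B_n)G^\top\}^{-1}(\hat\tau-\tau)\le\chi^2_{g,1-\alpha}\Big]\ge1-\alpha .
$$

The theorem places no restriction on the entries or norm of $B_n$, or on the heterogeneity of the effects. Besides $K_n^+$, it covers the diagonal correction $K_n+\|K_n^-\|I$. It also covers any kernel chosen by optimizing a pre-treatment criterion subject to the two matrix inequalities.

Gao and Ding (2023) also identify the excess of their estimator over $\Sigma_*$ as
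$$
R^+=n^{-1}M^\top K_n^+M+n^{-1}\Delta^\top K_n^-\Delta\succeq0 .
$$
The next theorem treats constant effects and recovers this expansion without Condition N.

**Theorem 3.2.** Suppose Assumptions 1–4 hold.

(a) If $MG^\top=0$, then $nG\hat V(K_n)G^\top=G\Sigma G^\top+O_{\mathbb P}(a_n)$.

(b) If $\max_ir_i=O(1)$, then
$$
n\hat V(K_n^+)=\Sigma_*+R^++o_{\mathbb P}(1+\|R^+\|^{1/2}).
$$
If also $M_n(b_n,2)=o(n)$, the remainder is $o_{\mathbb P}(1)$.

The condition in (a) says that the unit-level effects $G(\mu_i(t):t\in\mathcal T)$ do not vary with $i$. The unadjusted standard errors are then asymptotically exact over the whole enlarged range of bandwidths.

### 3.2 Sharpness of the bandwidth condition

Consider the following experiment without interference. Let $n$ be even, let the $D_i$ be independent Bernoulli$(1/2)$ variables, and take $T_i=D_i$ and $G=(-1,1)$. Let $Y_i(d)=y_i\in\{-1,1\}$ with $\sum_iy_i=0$. Assumptions 1–3 and the first part of Assumption 4 hold on every network, and
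$$
\tau=0,\qquad M=0,\qquad G\Sigma G^\top=4,\qquad \delta_n=M_n(b_n,1)/n .
$$

**Theorem 3.3.** In this experiment the following statements hold.

(a) For every sequence of networks and bandwidths with $\delta_n\not\to0$, there are outcomes $y$ for which $nG\hat V(K_n)G^\top$ does not converge to $4$ in probability.

(b) For every integer $m\ge2$, there are networks of maximum degree two, bandwidths $b_n\to\infty$ with $\delta_n=1/m$, and outcomes $y$ such that
$$
\frac{\hat\tau}{\{G\hat V(K_n^+)G^\top\}^{1/2}}\ \xrightarrow{\ \mathrm d\ }\ \sqrt{\frac m{m-1}}\;t_{m-1}.
$$
The limiting coverage of the Wald interval is then below $1-\alpha$ for every $\alpha\in(0,1)$.

Part (a) shows that $M_n(b_n,1)=o(n)$ is necessary for Theorem 3.2(a) on each sequence of networks. Part (b) shows that, in Theorem 3.1, the condition $\delta_n\to0$ cannot be relaxed to $\delta_n\le\delta$ for any $\delta>0$. The limit in (b) is the familiar one for a fixed number of clusters (Bester, Conley and Hansen, 2011).

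### 3.3 The negative part of the kernel on random regular graphs

Let $M_n^-(b_n,1)=n^{-1}\sum_{i,j}|K^-_{n,ij}|$. Condition N requires this quantity to be $o(\sqrt n)$. In the next theorem, probability refers to the draw of the network.

**Theorem 3.4.** Fix an integer $q\ge2$ and a number $\beta\in(0,1)$. Let the network be a uniformly random $(q+1)$-regular graph on $n$ units. Let $b_n$, which may depend on the graph, satisfy $b_n/\log_qn\to\beta$ in probability. Then
$$
M_n^-(b_n,1)=n^{(1+\beta)/2+o_{\mathbb P}(1)} .
$$
Consequently, all three requirements of Condition N fail.

The average path length of these graphs is $(1+o_{\mathbb P}(1))\log_qn$. The upper bound follows from Bollobás and Fernandez de la Vega (1982), and the lower bound from $|\mathcal N(i,s)|\le Cq^s$. When the average path length is below $2\log n/\log(q+1)$, as it is here, the rule of Leung (2022) sets $b_n$ to half that length. Thus the recommended bandwidth has $\beta=1/2$, and $M_n^-(b_n,1)=n^{3/4+o_{\mathbb P}(1)}$.

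Suppose now that $\theta_{n,s}\le C\varrho^s$ with $\varrho<q^{-2}$. Assumptions 3 and 4 then hold on these graphs for every $\beta\in(0,1)$, so Theorem 3.1 applies. For $\beta<1/2$, Condition L holds too. Hence Condition N cannot be deduced from Condition L.

### 3.4 Discussion of related covariance estimators

Yap (2026, Theorem 2) characterizes the quadratic forms that are conservative in expectation. With unrestricted means and covariances, his conditions are $B_n\succeq0$ and $B_n\succeq K_n$. He proves optimality properties of eigenvalue truncation and develops limit theory for two-way clustering with serial dependence. Klosin and Roth (2026) show that the truncated HAC estimator has nonnegative bias when exposures are correctly specified.

An inequality in expectation does not by itself give coverage, because an estimator with a large mean may be too small with substantial probability. Theorem 3.1 gives coverage under ANI for the whole class defined by the two matrix inequalities, with estimated residuals. Harshaw, Middleton and Sävje (2021) and Park and Wager (2026) construct conservative estimators by other methods, namely optimized variance bounds and a jackknife.

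For time series, HAC consistency with bandwidth $o(n)$ is classical (Andrews, 1991; de Jong and Davidson, 2000). Theorem 3.1(a) reaches the corresponding range on general networks. To our knowledge, this range was not previously available under ANI.

## 4 Regression-based covariate adjustment

Let $x_i$ be nonrandom covariates of fixed dimension.

**Assumption 5 (Covariates).** We have $\sum_ix_i=0$, $\|x_i\|\le C$, and $Q_{xx}=n^{-1}\sum_ix_ix_i^\top\succeq cI$.

Following Gao and Ding (2023), consider two WLS fits with weights $w_i$. The additive fit regresses $Y_i$ on $(z_i,x_i)$. The fully interacted fit, in the style of Lin (2013), regresses $Y_i$ on $(z_i,z_i\otimes x_i)$. In each fit, let $\hat\beta$ be the coefficient of $z_i$. Let $\hat V(B)$ be the corresponding block of (1), computed from the enlarged design matrix and its residuals.

For the fully interacted fit, put $\gamma(t)=Q_{xx}^{-1}n^{-1}\sum_ix_i\mu_i(t)$. For the additive fit, replace each of these vectors by their average over $\mathcal T$. Replace (2) by
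$$
U_i=w_iz_i\{Y_i-\mu(T_i)-x_i^\top\gamma(T_i)\},
$$
and define $M,\Delta,\Sigma,\Sigma_*$ and $R^+$ from this $U$.

**Theorem 4.1.** Under Assumptions 1–5, Theorems 3.1 and 3.2 hold for both the additive and the fully interacted fit.

Covariate adjustment therefore requires no further condition on the network or the bandwidth.

## 5 Discussion

Our results concern coverage and do not show that the intervals are short. The excess $R^+$ can diverge as the bandwidth grows, so a larger admissible bandwidth need not be a better one. Theorem 3.1 permits any pre-treatment choice of dominating kernel, which leaves room to reduce this excess.

The lower bound for $\hat V(K_n^+)$ in Theorem 3.3(b) is a worst-case statement. On a particular network, truncation may add enough variance to preserve coverage even when $\delta_n\not\to0$. Finally, the approximation arguments below use independent treatments. Lemma A.1 does not, and it may be useful for other designs.

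# Appendix: Proofs

Section A.1 contains four lemmas. Section A.2 proves Proposition 2.1, and Section A.3 treats the three regressions together. Sections A.4 and A.5 prove Theorems 3.3 and 3.4. We write $K=K_n$ and $b=b_n$. Symbols introduced inside a proof are local to it.

## A.1 Auxiliary results

For a centered Gaussian vector, Anderson's (1955) inequality shows that a shift cannot increase the lower tail of a positive semi-definite quadratic form. The first lemma is a substitute that uses only second moments.

**Lemma A.1.** Let $\Xi$ be an $n\times p$ random matrix, each of whose columns $\xi$ satisfies $\mathbb E\xi\xi^\top\preceq\Lambda$ for a positive definite matrix $\Lambda$. Let $N$ be a nonrandom $n\times p$ matrix. Let $\Omega,K,B$ be nonrandom symmetric matrices with $B\succeq0$ and $B\succeq K$. Then
$$
\mathbb E\big\|\{\Omega-(\Xi+N)^\top B(\Xi+N)\}^+\big\|\le\mathbb E\|\Omega-\Xi^\top K\Xi\|+p^2\|\Lambda^{1/2}K\Lambda^{1/2}\| .
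$$

*Proof.* Put $S=\Omega-(\Xi+N)^\top B(\Xi+N)$. Let $u$ be a measurable unit eigenvector for the largest eigenvalue of $S$ when that eigenvalue is positive, and let $u=0$ otherwise. Then $\|S^+\|=u^\top Su$.

Let $\phi_1,\dots,\phi_k$, with $k\le p$, be an orthonormal basis in $L^2(\mathbb P)$ of the span of the coordinates of $u$. Define
$$
v_j=\mathbb E(\phi_j\Xi u),\qquad \zeta=\Xi u-\sum_j\phi_jv_j ,
$$
so that $\mathbb E(\phi_j\zeta)=0$. Every coordinate of $Nu$ lies in the span of the $\phi_j$. Hence $(\Xi+N)u=\zeta+\sum_j\phi_jv_j'$ for nonrandom vectors $v_j'$. Orthogonality and the two inequalities on $B$ give
$$
\begin{aligned}
\mathbb E\{u^\top(\Xi+N)^\top B(\Xi+N)u\}&=\mathbb E(\zeta^\top B\zeta)+\sum_jv_j'^\top Bv_j'\\
&\ge\mathbb E(\zeta^\top K\zeta)=\mathbb E(u^\top\Xi^\top K\Xi u)-\sum_jv_j^\top Kv_j .
\end{aligned}
$$
Therefore $\mathbb E\|S^+\|\le\mathbb E\|\Omega-\Xi^\top K\Xi\|+\sum_jv_j^\top Kv_j$.

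For each $a\in\mathbb R^n$, the Cauchy–Schwarz inequality gives
$$
(a^\top v_j)^2\le\mathbb E(a^\top\Xi u)^2\le\mathbb E\|\Xi^\top a\|^2\le p\,a^\top\Lambda a .
$$
Thus $\|\Lambda^{-1/2}v_j\|^2\le p$, and $v_j^\top Kv_j\le p\|\Lambda^{1/2}K\Lambda^{1/2}\|$. Sum over $j$. ∎

Call $\xi=(\xi_i)_{i=1}^n$ a *score array* if $\xi_i$ is the centered version of $f_i(T_i)+g_i(T_i)Y_i$, where the functions $f_i,g_i$ are nonrandom and bounded uniformly in $i$ and $n$. We approximate score arrays by locally dependent ones, a standard device in time series (see, e.g., Liu and Wu, 2010).

For $l\ge1$, let $\mathcal G_l$ be the matrix with entries $1(\Theta_{ij}>2^{-l})$, viewed as a graph with loops. Its degree vector $d_l=\mathcal G_l\iota$ satisfies
$$
2^{-l}d_l\le r\ \text{ entrywise},\qquad 2^{-l}\iota^\top d_l\le C2^{-l\epsilon}n,\qquad \iota^\top r\le Cn , \tag{S1}
$$
by the definition of $r$ and Assumption 3. Since $\tilde\theta_{n,s}$ is nonincreasing in $s$, we have $\mathcal G_l\le K$ entrywise whenever $2^{-l}\ge\tilde\theta_{n,b+1}$. Consequently,
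$$
d_l^\top\mathcal G_ld_l\le4^ln^2\delta_n\qquad\text{if }2^{-l}\ge\tilde\theta_{n,b+1}. \tag{S2}
$$

**Lemma A.2.** Under Assumptions 1–3, each score array $\xi$ has centered approximations $F_l=(F_{i,l})_{i=1}^n$, $l\ge0$, with the following properties. The constants do not depend on $l$.

(a) $F_0=0$, $|F_{i,l}|\le C$, and $\mathbb E|\xi_i-F_{i,l}|\le C2^{-l}$. For each $n$, $F_l=\xi$ almost surely for all large $l$.

(b) If $\mathcal G_l$ has no edge between two sets of units, the families $(F_{i,k}:k\le l)$ indexed by these sets are independent.

(c) $\operatorname{Var}(F_l)\preceq C\operatorname{diag}(r)$ and $\operatorname{Var}(\xi)\preceq C\operatorname{diag}(r)$.

(d) $\operatorname{Var}\{\iota^\top(\xi-F_l)\}\le C2^{-l\epsilon}n$.

*Proof.* For $l\ge1$, let $u_l$ be the least $u$ with $\theta_{n,u}\le2^{-l}$. This sequence is nondecreasing. Let $Y_{i,l}$ be the conditional expectation of $Y_i$ given the treatments in $\mathcal N(i,u_l)$. By independence, $Y_{i,l}=\mathbb E\{Y_i(D^{(i,u_l)})\mid D\}$, so $\mathbb E|Y_i-Y_{i,l}|\le\theta_{n,u_l}$. Let $F_{i,l}$ be the centered version of $f_i(T_i)+g_i(T_i)Y_{i,l}$. For fixed $n$, $\theta_{n,u}$ takes finitely many values, so $\theta_{n,u_l}=0$ for large $l$. This proves (a).

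For $k\le l$, the variable $F_{i,k}$ depends only on the treatments within distance $\max(K_0,u_l)$ of $i$. By (3), $\Theta_{ij}\le2^{-l}$ implies $\ell(i,j)>2\max(K_0,u_l)$. This proves (b).

Next we show that, for all $k,k'$,
$$
|\operatorname{Cov}(F_{i,k},F_{j,k'})|\le C\Theta_{ij}. \tag{S3}
$$
This is immediate if $\Theta_{ij}>1/2$. Otherwise take any $l\ge1$ with $\Theta_{ij}\le2^{-l}$. Replacing $k,k'$ by $\min(k,l),\min(k',l)$ changes the covariance by at most $C2^{-l}$, by (a), and makes it zero, by (b). Take the largest such $l$, or let $l\to\infty$ if $\Theta_{ij}=0$.

By (a), the bound (S3) also holds with $\xi$ in place of either approximation. Part (c) follows because $\sum_{i,j}|a_ia_j|\Theta_{ij}\le\sum_ia_i^2r_i$. Finally,
$$
|\operatorname{Cov}(\xi_i-F_{i,l},\xi_j-F_{j,l})|\le C\min(\Theta_{ij},2^{-l})\le C2^{-l\epsilon}\Theta_{ij}^{1-\epsilon},
$$
which gives (d). ∎

**Lemma A.3.** Under Assumptions 1–4, let $\xi$ be a score array and put $\sigma_n^2=\operatorname{Var}(n^{-1/2}\iota^\top\xi)$. Then $\mathbb E|n^{-1}\xi^\top K\xi-\sigma_n^2|=O(a_n)$.

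*Proof.* By the symmetry of $K$ and Lemma A.2(a),
$$
\xi^\top K\xi=\sum_{l\ge1}Q_l,\qquad Q_l=(F_l-F_{l-1})^\top K(F_l+F_{l-1}),
$$
where only finitely many terms are nonzero.

Fix $l$. Write $X=F_l-F_{l-1}$, $S=F_l+F_{l-1}$, $\eta=2^{-l}$ and $d=d_l$. Let $\mathcal I_j$ be the neighborhood of $j$ in $\mathcal G_l$, which contains $j$. The entries of $X$ and $S$ are centered and bounded, and $\mathbb E|X_j|\le C\eta$. Split $Q_l$ into
$$
Q^{\rm near}=\sum_j\sum_{i\in\mathcal I_j}K_{ij}X_jS_i,\qquad Q^{\rm far}=\sum_jX_jW_j,\quad\text{where } W_j=\sum_{i\notin\mathcal I_j}K_{ij}S_i .
$$

*The near part.* By (S1),
$$
\mathbb E|Q^{\rm near}|\le C\eta\,\iota^\top d\le C2^{-l\epsilon}n. \tag{S4}
$$
Two summands are independent unless an index of one is adjacent in $\mathcal G_l$ to an index of the other. There are at most $4d^\top\mathcal G_ld$ such pairs, and each has covariance at most $C\eta$ in absolute value. By (S2),
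$$
\operatorname{Var}(Q^{\rm near})\le C2^ln^2\delta_n\qquad\text{if }2^{-l}\ge\tilde\theta_{n,b+1}. \tag{S5}
$$

*The far part.* We bound $\sum_{j,j'}\mathbb E(X_jW_jX_{j'}W_{j'})$. The variables $X_j$ and $W_j$ are independent, so Lemma A.2(c) gives $\mathbb E(X_j^2W_j^2)\le C\eta(Kr)_j$. By $2|xy|\le x^2+y^2$, the pairs with $j'\in\mathcal I_j$ contribute at most
$$
\sum_j|\mathcal I_j|\,\mathbb E(X_j^2W_j^2)\le C\eta\,d^\top Kr .
$$

For $j'\notin\mathcal I_j$, expand
$$
\mathbb E(X_jW_jX_{j'}W_{j'})=\sum_{i\notin\mathcal I_j}\ \sum_{i'\notin\mathcal I_{j'}}K_{ij}K_{i'j'}\,\mathbb E(X_jS_iX_{j'}S_{i'}).
$$
If $i'\notin\mathcal I_j$, then $X_j$ is independent of the other three factors, and the term vanishes. It also vanishes if $i\notin\mathcal I_{j'}$. Every remaining term is at most $CK_{ij}\mathbb E|X_j|\,\mathbb E|X_{j'}|\le CK_{ij}\eta^2$ in absolute value. Given $(i,j)$, there are at most $|\mathcal I_j|$ choices of $i'$ and $|\mathcal I_i|$ choices of $j'$. These terms therefore contribute at most $C\eta^2d^\top Kd\le C\eta\,d^\top Kr$.

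Using (S1) in two ways, we obtain
$$
\mathbb E(Q^{\rm far})^2\le C\eta\,d^\top Kr\le C\min\{r^\top Kr,\ (\eta\,\iota^\top d)(\iota^\top r)\}\le Cn^2\min(\delta_n,2^{-l\epsilon}). \tag{S6}
$$

*Summing over $l$.* Let $h=\max\{\delta_n^{1/2},\tilde\theta_{n,b+1}\}$, which is at most one for large $n$. Use (S5) and (S6) when $2^{-l}\ge h$, and (S4) and (S6) otherwise. This gives
$$
n^{-1}\sum_l\mathbb E|Q_l-\mathbb EQ_l|\le C\sum_{l:\,2^{-l}\ge h}2^{l/2}\delta_n^{1/2}+C\sum_{l:\,2^{-l}<h}2^{-l\epsilon/2}\le C(h^{1/2}+h^{\epsilon/2}).
$$
By (S3) and Assumption 3, the bias satisfies
$$
|n^{-1}\mathbb E(\xi^\top K\xi)-\sigma_n^2|\le Cn^{-1}\sum_{\ell(i,j)>b}\Theta_{ij}\le Ch^\epsilon .
$$
Since $a_n=h^{\epsilon/2}$, the lemma follows. ∎

The last lemma uses the characteristic-function form of Stein's method, as in Bolthausen (1982).

**Lemma A.4.** In the setting of Lemma A.3, for each real $t$,
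$$
\mathbb E\exp(\mathrm itn^{-1/2}\iota^\top\xi)-\exp(-t^2\sigma_n^2/2)\to0 .
$$

*Proof.* The variances are bounded by Lemma A.2(c). By Lemma A.2(d), it suffices to prove the claim for $F=F_l$ with $l$ fixed. Write $\mathcal G=\mathcal G_l$ and $d=d_l$, and define
$$
Z=n^{-1/2}\iota^\top F,\qquad Z_i=n^{-1/2}(\mathcal GF)_i,\qquad\varphi(t)=\mathbb Ee^{\mathrm itZ}.
$$
Since $F_i$ is centered and independent of $Z-Z_i$,
$$
\begin{aligned}
\varphi'(t)&=\mathrm in^{-1/2}\sum_i\mathbb E\{F_ie^{\mathrm itZ}(1-e^{-\mathrm itZ_i})\}\\
&=-t\,\mathbb E(e^{\mathrm itZ}n^{-1}F^\top\mathcal GF)+O\Big(t^2n^{-1/2}\sum_i\mathbb EZ_i^2\Big).
\end{aligned}
$$
By (S1) and (S2), $\iota^\top d=O(n)$ and $d^\top\mathcal Gd=o(n^2)$. The variable $n^{-1}F^\top\mathcal GF$ has mean $\operatorname{Var}(Z)$. The count used for (S5) bounds its variance by $Cn^{-2}d^\top\mathcal Gd=o(1)$. Moreover,
$$
n\sum_i\mathbb EZ_i^2\le C\operatorname{tr}(\mathcal G^3)\le C\{\operatorname{tr}(\mathcal G^2)\operatorname{tr}(\mathcal G^4)\}^{1/2}\le C\{(\iota^\top d)(d^\top\mathcal Gd)\}^{1/2}=o(n^{3/2}).
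$$
Thus $\varphi'(t)+t\operatorname{Var}(Z)\varphi(t)\to0$ uniformly on compact sets. Multiply by $\exp\{t^2\operatorname{Var}(Z)/2\}$ and integrate from $0$ to $t$. ∎

## A.2 Proof of Proposition 2.1

For an integer $s$, let $r_i'=\sum_{j\in\mathcal N(i,s)}\Theta_{ij}\le|\mathcal N(i,s)|$. By Assumption 3,
$$
r^\top Kr-r'^\top Kr'\le2\{\iota^\top(r-r')\}(\iota^\top r)\le Cn^2\tilde\theta_{n,s+1}^{\,\epsilon}. \tag{S7}
$$

(a) Take $s=\lfloor b/2\rfloor$ and $k_i=|\mathcal N(i,b)|$. If $j\in\mathcal N(i,s)$, then $\mathcal N(i,s)\subseteq\mathcal N(j,b)$, so $r_i'\le k_j$. Hence
$$
r'^\top Kr'\le\sum_ik_i(r_i')^2=\sum_i\sum_{j\in\mathcal N(i,s)}k_ir_i'\Theta_{ij}\le\sum_{i,j}k_ik_j\Theta_{ij}=o(n^2).
$$
Since $s\to\infty$, both $\tilde\theta_{n,s+1}$ and $\tilde\theta_{n,b+1}$ tend to zero. Now apply (S7).

(b) Since $r_i\ge1$, we have $\delta_n\ge M_n(b,1)/n$. Conversely, the bound $r'^\top Kr'\le\|K\|_{\mathrm F}\|r'\|^2$ and (S7) give
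$$
\delta_n\le M_n(s,2)\{M_n(b,1)/n\}^{1/2}+C\tilde\theta_{n,s+1}^{\,\epsilon}.
$$
Let $n\to\infty$ and then $s\to\infty$. ∎

## A.3 Proofs of Theorems 3.1, 3.2 and 4.1

We treat the three fits at once, so the arguments below also prove Theorem 4.1.

**A common representation.** Let $c_i$ be the regressor vector, and let $J=(I,0)$ select its first $|\mathcal T|$ coordinates. Put
$$
\hat Q=n^{-1}\sum_iw_ic_ic_i^\top,\qquad\hat s=n^{-1}\sum_iw_ic_iY_i,\qquad\hat\kappa=\hat Q^{-1}\hat s .
$$
For any function $f$, we have $\mathbb E\{w_if(T_i)\}=\sum_tf(t)$ and $\mathbb E\{w_if(T_i)Y_i\}=\sum_tf(t)\mu_i(t)$. Thus, in the three fits, $Q=\mathbb E\hat Q$ equals
$$
I,\qquad\operatorname{diag}(I,|\mathcal T|Q_{xx}),\qquad\operatorname{diag}(I,I\otimes Q_{xx}),
$$
respectively. The vector $\kappa=Q^{-1}\mathbb E\hat s$ consists of $\mu$ and the coefficients $\gamma$ of Section 4.

By Lemma A.2(c), $\hat Q-Q$ and $\hat s-\mathbb E\hat s$ are $O_{\mathbb P}(n^{-1/2})$. So $\hat Q$ is invertible with probability tending to one, $\hat\kappa-\kappa=O_{\mathbb P}(n^{-1/2})$, and
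$$
\hat\beta-\mu=J\hat Q^{-1}(\hat s-\hat Q\kappa)=n^{-1}\sum_iU_i+O_{\mathbb P}(n^{-1}). \tag{S8}
$$
Here $U_i=JQ^{-1}w_ic_i(Y_i-c_i^\top\kappa)$ agrees with the earlier definitions, and $\sum_i\mathbb EU_i=0$. With $\hat U_i=J\hat Q^{-1}w_ic_i(Y_i-c_i^\top\hat\kappa)$, the sandwich formula becomes
$$
n\hat V(B)=n^{-1}\hat U^\top B\hat U .
$$

Let the $i$th row of $\Gamma$ list the entries of $w_ic_iY_i$ and $w_ic_ic_i^\top$. This matrix has bounded entries and a fixed number $p$ of columns. The formulas for $U_i$ and $\hat U_i$ show that
$$
U=\Gamma H,\qquad\hat U=\Gamma\hat H,\qquad\hat H-H=O_{\mathbb P}(n^{-1/2}), \tag{S9}
$$
where $H$ is nonrandom and bounded. Put $\Xi=\Gamma-\mathbb E\Gamma$ and $\Omega=\operatorname{Var}(n^{-1/2}\Xi^\top\iota)$. The columns of $\Xi$ are score arrays. Moreover, $\|\Omega\|=O(1)$, $\Delta=\Xi H$ and $\Sigma=H^\top\Omega H$.

**Proof of Theorem 3.1.** Apply Lemma A.3 to sums and differences of columns of $\Xi$. By polarization,
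$$
\mathbb E\|n^{-1}\Xi^\top K\Xi-\Omega\|=O(a_n).
$$
This proves (a).

For (b), apply Lemma A.1 to $n^{-1/2}\Xi$, with $N=n^{-1/2}\mathbb E\Gamma$ and $\Lambda=Cn^{-1}\operatorname{diag}(r)$. Lemma A.2(c) verifies its hypothesis, and
$$
\|\Lambda^{1/2}K\Lambda^{1/2}\|\le\|\Lambda^{1/2}K\Lambda^{1/2}\|_{\mathrm F}=C\delta_n^{1/2}.
$$
For large $n$, we have $n^{-1/2}\le\delta_n^{1/2}\le a_n$. Hence $n^{-1}\Gamma^\top B_n\Gamma\succeq\Omega-O_{\mathbb P}(a_n)I$. By (S9),
$$
n\hat V(B_n)=\hat H^\top(n^{-1}\Gamma^\top B_n\Gamma)\hat H\succeq\hat H^\top\Omega\hat H-O_{\mathbb P}(a_n)I\succeq\Sigma-O_{\mathbb P}(a_n)I .
$$

For (c), note that $\Delta G^\top(G\Sigma G^\top)^{-1/2}a$ is a score array for each fixed $a\in\mathbb R^g$. Lemma A.4, (S8) and the Cramér–Wold theorem give asymptotic normality. By (b),
$$
nG\hat V(B_n)G^\top\succeq\{1-o_{\mathbb P}(1)\}\,G\Sigma G^\top .
$$
The Wald statistic is therefore at most $1+o_{\mathbb P}(1)$ times a statistic with a $\chi^2_g$ limit. ∎

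**Proof of Theorem 3.2.** Write $\hat U=\Delta+M+\mathcal E$. By (S9), $\|\mathcal E\|_{\mathrm F}=O_{\mathbb P}(1)$. Lemma A.2(c) and $r_i\ge1$ give
$$
\mathbb E\|K\Delta\|_{\mathrm F}^2\le C\iota^\top Kr\le Cn^2\delta_n,\qquad\|K\|\le\|K\|_{\mathrm F}\le n\delta_n^{1/2}.
$$
Also $\|K^+v\|\le\|Kv\|$ for every vector $v$. So, for both $B=K$ and $B=K^+$,
$$
n^{-1}\|\mathcal E^\top B\Delta\|+n^{-1}\|\mathcal E^\top B\mathcal E\|=O_{\mathbb P}(\delta_n^{1/2}). \tag{S10}
$$
If $MG^\top=0$, then $\hat UG^\top=(\Delta+\mathcal E)G^\top$. Part (a) follows from (S10) and Theorem 3.1(a).

For (b), observe that $\Sigma_*+R^+=n^{-1}(\Delta^\top K^+\Delta+M^\top K^+M)$. When $\max_ir_i=O(1)$, Lemma A.2(c) gives $(\Delta+\mathcal E)^\top K^+M=O_{\mathbb P}(\|K^+M\|_{\mathrm F})$. Together with (S10), this yields
$$
n\hat V(K^+)-\Sigma_*-R^+=O_{\mathbb P}\big(\delta_n^{1/2}+n^{-1}\|K^+M\|_{\mathrm F}\big).
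$$
The two claims follow, respectively, from
$$
\|K^+M\|_{\mathrm F}^2\le\|K\|\operatorname{tr}(M^\top K^+M)\le Cn^2\delta_n^{1/2}\|R^+\|
$$
and $\|K^+M\|_{\mathrm F}^2\le\|KM\|_{\mathrm F}^2\le CnM_n(b,2)$. ∎

## A.4 Proof of Theorem 3.3

Let $s_i=2D_i-1$ and $\xi_i=s_iy_i$, with averages $\bar s$ and $\bar\xi$. The $\xi_i$ are independent symmetric signs, and $\bar s=n^{-1}y^\top\xi$. Direct calculation gives
$$
\hat\tau=\frac{2\bar\xi}{1-\bar s^2},\qquad G\hat U_i=\frac{2\xi_i}{1+s_i\bar s}-\frac{2\bar\xi}{(1+s_i\bar s)^2}=2(\xi_i-\bar\xi-y_i\bar s)+O_{\mathbb P}(n^{-1}),
$$
uniformly in $i$. Let $\Pi=I-n^{-1}\iota\iota^\top-n^{-1}yy^\top$, which is an orthogonal projection. Then $\|\hat UG^\top-2\Pi\xi\|=O_{\mathbb P}(n^{-1/2})$. Since $\mathbb E\|K\Pi\xi\|^2\le\|K\|_{\mathrm F}^2\le n^2$,
$$
nG\hat V(K)G^\top=4n^{-1}\xi^\top\Pi K\Pi\xi+o_{\mathbb P}(1). \tag{S11}
$$

(a) The average of $y^\top Ky$ over all balanced sign vectors is $n-(\iota^\top K\iota-n)/(n-1)\ge0$. Choose $y$ with $y^\top Ky\ge0$. The variable $n^{-1}\xi^\top\Pi K\Pi\xi$ has variance at most $2n^{-2}\|K\|_{\mathrm F}^2\le2$, and its mean is
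$$
1-\delta_n-n^{-2}y^\top Ky\in[-1,\,1-\delta_n].
$$
It is therefore uniformly integrable. Convergence to one in probability would force its mean to converge to one, and hence $\delta_n\to0$.

(b) Let $n$ be a multiple of $2m$. Take $m$ disjoint paths of equal length, balance $y$ within each path, and set $b_n=n$. Then $K$ is block diagonal with blocks of ones, so $K^+=K$ and $\delta_n=1/m$.

Let $Z_k$ be $(m/n)^{1/2}$ times the sum of the $\xi_i$ on path $k$. The vector $(Z_1,\dots,Z_m)$ converges to a standard normal vector. By (S11), the studentized estimator equals
$$
\frac{\sum_kZ_k+o_{\mathbb P}(1)}{\{\sum_k(Z_k-\bar Z)^2+o_{\mathbb P}(1)\}^{1/2}},
$$
which has the stated limit. Undercoverage follows because $|t_{m-1}|$ is stochastically larger than $|N(0,1)|$ and $m/(m-1)>1$. ∎

## A.5 Proof of Theorem 3.4

The upper bound follows from the Cauchy–Schwarz inequality:
$$
M_n^-(b,1)\le\|K^-\|_{\mathrm F}\le\|K\|_{\mathrm F}\le C(nq^b)^{1/2}.
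$$
For the lower bound, we construct a matrix with small entries whose inner product with $K^-$ is large.

**Step 1: the spectrum.** Let $x_1\ge\dots\ge x_n$ be the eigenvalues of $\bar A=A/(2\sqrt q)$. The spectral measure of the same operator at a vertex of the infinite $(q+1)$-regular tree is the Kesten–McKay law $\nu$, given by
$$
\int f\,d\nu=\int_0^\pi f(\cos\phi)\sin^2\!\phi\ v(\phi)\,d\phi,\qquad v(\phi)=\frac{2q(q+1)}{\pi\{(q+1)^2-4q\cos^2\phi\}} .
$$
Define $x_i^*\in[-1,1]$ by $\nu([x_i^*,1])=i/n$. We use the eigenvalue rigidity theorem of Huang and Yau (2024): for each fixed $q\ge2$, there is $\omega\in(0,1)$ such that, with probability tending to one,
$$
\max_{2\le i\le n}|x_i-x_i^*|\le n^{-\omega}. \tag{S12}
$$
It thus suffices to consider a deterministic sequence of graphs satisfying (S12), with $b/\log_qn\to\beta$. If $f$ is bounded by $L$ and is $L$-Lipschitz on $I_n=[-1-n^{-\omega},1+n^{-\omega}]$, then (S12) gives
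$$
\Big|n^{-1}\sum_{i\ge2}f(x_i)-\int f\,d\nu\Big|\le CLn^{-\omega}. \tag{S13}
$$

**Step 2: polynomial approximation of the kernel.** Let $u_k$ be the Chebyshev polynomial defined by $u_k(\cos\phi)=\sin((k+1)\phi)/\sin\phi$. For $k\le\log_qn$, both $u_k$ and its derivative are $O(\log^3n)$ on $I_n$.

On any $(q+1)$-regular graph, the $(i,j)$ entry of $V_k=q^{k/2}u_k(\bar A)$ counts the non-backtracking walks from $i$ to $j$ of lengths $k,k-2,k-4,\dots$ (Davidoff, Sarnak and Valette, 2003, Section 1.4). Hence
$$
P=V_b+V_{b-1}=q^{b/2}p(\bar A),\qquad p=u_b+q^{-1/2}u_{b-1},
$$
counts the non-backtracking walks of length at most $b$. For a matrix $Z$ with nonnegative integer entries, let $Z^\circ$ have entries $\min(Z_{ij},1)$. Then $P^\circ=K$.

Fix $c_0>0$ and let $k\le(1-c_0)\log_qn$. Let $Z=f(\bar A)$ be $V_k$, or be $P$ with $k=b$. All rows of $Z$ have the same sum $m\le Cq^k$, and $f(x_1)=m$. On the infinite tree the corresponding matrix has zero-one entries and the same row sum, so $\int f^2d\nu=m$. By (S13),
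$$
\|Z-Z^\circ\|_{\mathrm F}^2\le\sum_{i,j}Z_{ij}(Z_{ij}-1)=\operatorname{tr}(Z^2)-nm\le m^2+Cq^kn^{1-\omega}\log^6n .
$$
Since $\|Z^\circ\|_{\mathrm F}^2\le nm$, there is $c>0$ such that, uniformly over these $k$,
$$
\|Z-Z^\circ\|_{\mathrm F}\le Cq^{k/2}n^{1/2-c},\qquad\|Z\|_{\mathrm F}\le Cq^{k/2}n^{1/2}. \tag{S14}
$$

**Step 3: the test matrix.** Fix $\zeta\in(0,1)$. Choose a nondegenerate interval $[t_1,t_2]\subset((1-\zeta)/\beta,1/\beta)$ that contains no integer. Let $\psi\ge0$ be a nonzero smooth function supported in this interval. Define
$$
f=\sum_{k\ge0}\psi\Big(\frac{k+1}b\Big)u_k,\qquad\Psi=f(\bar A),\qquad\tilde\Psi=\sum_{k\ge0}\psi\Big(\frac{k+1}b\Big)q^{-k/2}V_k^\circ .
$$
Summing a geometric series gives
$$
\max_{i,j}|\tilde\Psi_{ij}|\le Cq^{-t_1b/2}. \tag{S15}
$$
Because $t_2\beta<1$ and $\beta<1$, the bounds (S14) apply to $P$ and to each of the $O(\log n)$ terms in these sums. In particular,
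$$
\|\Psi-\tilde\Psi\|_{\mathrm F}\le Cn^{1/2-c}\log n,\qquad\|\Psi\|_{\mathrm F}\le Cn^{1/2}\log n .
$$
The map $S\mapsto S^-$ is nonexpansive in Frobenius norm, since $S^-$ is the projection of $-S$ onto a convex cone. Therefore
$$
|\operatorname{tr}(K^-\tilde\Psi)-\operatorname{tr}(P^-\Psi)|\le\|K\|_{\mathrm F}\|\Psi-\tilde\Psi\|_{\mathrm F}+\|K-P\|_{\mathrm F}\|\Psi\|_{\mathrm F}=o(nq^{b/2}).
$$
The eigenvalue $x_1$ contributes nothing to $\operatorname{tr}(P^-\Psi)$, because $p(x_1)>0$. On $I_n$, the supremum and Lipschitz constant of $p^-f$ are bounded by a power of $\log n$. By (S13),
$$
\operatorname{tr}(K^-\tilde\Psi)=nq^{b/2}\Big\{\int p^-f\,d\nu+o(1)\Big\}. \tag{S16}
$$

**Step 4: the integral has a nonzero limit.** The substitution $\phi=y/b$ gives
$$
\int p^-f\,d\nu=\int_0^{\pi b}\{\sin(y+y/b)+q^{-1/2}\sin y\}^-\,\psi_b(y)\,v(y/b)\,dy,
$$
where $\psi_b(y)=b^{-1}\sum_{j\ge1}\psi(j/b)\sin(jy/b)$. This Riemann sum converges pointwise to $\hat\psi(y)=\int\psi(t)\sin(ty)\,dt$.

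The absolute second differences of the sequence $\psi(j/b)$ sum to $O(1/b)$. Also $|1-e^{\mathrm iy/b}|\ge2y/(\pi b)$ for $0\le y\le\pi b$. Two summations by parts thus give $|\psi_b(y)|\le C\min(1,y^{-2})$ on this range. By dominated convergence,
$$
\int p^-f\,d\nu\ \to\ (1+q^{-1/2})\,v(0)\int_0^\infty(\sin y)^-\,\hat\psi(y)\,dy .
$$

For $\operatorname{Re}z>0$, summing over the intervals on which $\sin y<0$ gives
$$
\int_0^\infty(\sin y)^-e^{-zy}\,dy=\frac1{(1+z^2)(e^{\pi z}-1)} .
$$
Set $z=a-\mathrm it$, take imaginary parts, integrate against $\psi(t)$, and let $a\downarrow0$. The limit is justified on the left because $\hat\psi$ is integrable, and on the right because $[t_1,t_2]$ contains no integer. We obtain
$$
\int_0^\infty(\sin y)^-\,\hat\psi(y)\,dy=\int_{t_1}^{t_2}\psi(t)\,\frac{\cot(\pi t/2)}{2(1-t^2)}\,dt .
$$
The factor multiplying $\psi$ is continuous and nonzero on $[t_1,t_2]$, so this integral is nonzero.

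**Step 5: conclusion.** By (S15), (S16) and Step 4, for large $n$,
$$
M_n^-(b,1)\ge\frac{|\operatorname{tr}(K^-\tilde\Psi)|}{n\max_{i,j}|\tilde\Psi_{ij}|}\ge c\,q^{(1+t_1)b/2}\ge n^{(1+\beta-\zeta)/2+o(1)} .
$$
Since $\zeta$ was arbitrary, this matches the upper bound.

Finally, let $k_i=\sum_j|K^-_{ij}|$. We have shown that $\sum_ik_i=n^{(3+\beta)/2+o(1)}$. Since $\Theta_{ii}=1$,
$$
\sum_{i,j}k_ik_j\Theta_{ij}\ge\sum_ik_i^2\ge n^{-1}\Big(\sum_ik_i\Big)^2=n^{2+\beta+o(1)} .
$$
All three requirements in (4) therefore fail. ∎
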